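\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{procedure}{Procedure}[section]
\newcommand{\CI}{\mathcal{I}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\Qn}{\mathbb{Q}_n}
\newcommand{\bQn}{\bar{\mathbb{Q}}_n}
\newcommand{\fdr}{\mathrm{FDR}}

\begin{document}
\title{FDR control on composite nulls\\ with an inconsistent estimate of the prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose many composite nulls are tested and the null distributions carry an unknown prior. The easiest way to estimate the prior is to maximize the likelihood as if no null were false. This estimate is inconsistent. We ask whether the Benjamini--Hochberg procedure can be run on its $p$-values anyway. For one-sided problems in a strictly totally positive family, we show that the limit of the estimate errs on the safe side wherever the procedure can reject at a level below $4/5$. For finite null sets, and for general ones under a mild tail condition, the false discovery rate (FDR) is then asymptotically controlled, whatever the fraction of false nulls. The constant $4/5$ is sharp. For normal means with a bounded null set, the control is uniform in the prior and the alternatives. If the alternatives are arbitrary and the null means range over an interval of length $M$, the largest fraction of false nulls at which one can match an oracle knowing the prior is $\exp\{-(M/8+o(1))\sqrt{2\ln n}\,\ln\ln n\}$.
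\end{abstract}

\section{Introduction}\label{sec:intro}
The usual $p$-value of a composite null is a maximum over the null distributions, and it is wasteful when most true nulls are far from the maximizer. Chi \cite{chi} studied the case where the null distributions are drawn from an unknown prior. He used the data to constrain the prior, maximized under the constraints, and applied the Benjamini--Hochberg (BH) procedure \cite{bh}. Separately, he examined the maximum likelihood estimate (MLE) of the prior obtained by treating every observation as a true null. We call it the \emph{all-null MLE}. For finitely many null distributions and an interior prior, he found that it is consistent only if the distribution under false nulls satisfies a system of exact integral equations. He did not use it for testing.

The question of this article is whether the inconsistency matters. FDR control does not require a correct estimate of the null distribution. It requires an estimate whose tail is large enough at the point where rejection stops. In a one-sided problem the false nulls pull the fit toward themselves, which looks like the safe direction. However, a mixture fit responds to such a pull by oscillating, and it can understate the null tail in places. We shall see that in those places the fitted tail is at least $4/5$ of the tail of the data. At a smaller level, the BH procedure does not stop there.

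Earlier work takes two routes. One keeps the maximum $p$-values and rescales them by a single estimated factor, through conditioning \cite{zss}, discarding \cite{tr}, or minimizing Storey-type estimates \cite{gr}. These methods have finite sample guarantees, but one factor cannot describe the shape of the null tail. The other route estimates the null distribution consistently. For a single normal null with unknown mean and variance, Carpentier et al.\ \cite{cdrv} proved asymptotic FDR control under one-sided alternatives. Roquain and Verzelen \cite{rv} showed that under arbitrary alternatives, the oracle BH procedure can be matched if the fraction of false nulls is of smaller order than $1/\ln n$, and not if it is of larger order. Closest to our setting, Seo et al.\ \cite{seo} fit a prior on normal null means to the observations below a truncation point, assuming these are all true nulls. They prove consistency for two one-parameter families of priors and assess the FDR by simulation. Here the prior is nonparametric, no observation is assumed to be a true null, and there is no tuning parameter.

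Section \ref{sec:limit} identifies the limit of the all-null MLE and gives the main inequality. Section \ref{sec:test} derives FDR control for levels below $4/5$, and a counterexample for each level above it. It also shows that the gain in rejections over constrained or rescaled $p$-values can be an unbounded factor. Section \ref{sec:arb} drops the one-sided assumption and finds the sparsity boundary for normal means, including its constant. Section \ref{sec:disc} lists what remains open. Proofs are in the Appendix.

\subsection{Assumptions and notation}
Let $\{f_\theta,\ \theta\in\Omega\}$, $\Omega\subset\mathbb R$, be probability densities on an open interval $\CI$, jointly continuous in $(\theta,x)$. For a measure $\pi$ on $\Omega$, let $f_\pi=\int f_\theta\,\pi(d\theta)$ and let $F_\pi$ be the measure with this density. A bar denotes an upper tail, as in $\bar F(t)=F([t,\infty))$. The nulls are
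\[
H_i:\ X_i\sim F_\theta\ \text{ for some }\theta\in\Theta,\qquad i=1,\dots,n,
\]
where $\Theta\subset\Omega$ is known. We always assume the following.
\begin{itemize}
\item[A1.] The family is strictly totally positive: $\det[f_{\theta_i}(x_j)]>0$ for all $r\ge1$, $\theta_1<\dots<\theta_r$ and $x_1<\dots<x_r$.
\item[A2.] $\Theta$ is closed in $\mathbb R$ and has a largest element $b$. If $\Theta$ is unbounded, then $f_\theta(x)\to0$ as $\theta\to-\infty$ for each $x$.
\end{itemize}
A1 holds for continuous one-parameter exponential families, such as normal location and gamma scale families, and for noncentral $\chi^2$ families \cite{karlin}. The latter cover interval nulls $|\theta|\le b$ on normal means.

We use the random mixture model of \cite{chi}. Independently over $i$, $H_i$ is false with probability $a\in[0,1)$, in which case $X_i\sim G$. Otherwise $X_i\sim F_\nu$, where $\nu$ is a prior on $\Theta$. None of $a$, $\nu$, $G$ is known. The $X_i$ have distribution
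\[
Q=Q_0+aG,\qquad Q_0=(1-a)F_\nu .
\]
Densities are denoted by the corresponding lower case letters, and $\Qn$ is the empirical distribution. The problem is \emph{one-sided} if
\begin{itemize}
\item[A3.] $G=F_\omega$ for some probability measure $\omega$ on $\Omega\cap(b,\infty)$.
\end{itemize}
No gap between $\omega$ and $\Theta$ is required. Up to a reflection, simulations 1, 3 and 5 of \cite{chi} satisfy A1--A3. As usual, $\fdr=E[V/(R\vee1)]$, where $R$ counts rejections and $V$ counts false ones.

\section{The all-null MLE and its limit}\label{sec:limit}
An all-null MLE is a maximizer $\hat\nu$ of $\sum_i\ln f_\pi(X_i)$ over all priors $\pi$ on $\Theta$. Its limit is the Kullback--Leibler projection of $Q$ on the null mixtures. The next statement is essentially known \cite{lindsay,patilea,lrr}. We include a proof because its steps are needed again.

\begin{prop}\label{prop:proj}
For every distribution $Q$ on $\CI$ there is a prior $\nu_*$ on $\Theta$ such that $f_*=f_{\nu_*}$ satisfies
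\begin{equation}\label{eq:kkt}
\int\frac{f_\theta}{f_*}\,dQ\le1\quad\text{for all }\theta\in\Theta .
\end{equation}
Equality holds for $\nu_*$-almost all $\theta$, and $f_*$ is unique $Q$-a.e. The solutions for $Q=\Qn$ are the all-null MLEs. In the random mixture model, $\int|f_{\hat\nu}-f_*|\to0$ almost surely.
\end{prop}

Integrating \eqref{eq:kkt} against $\nu$ gives $(1-a)\int f_\nu^2/f_*\le1$. By the Cauchy--Schwarz inequality, for any $G$,
\begin{equation}\label{eq:bias}
\int|f_*-f_\nu|\le\sqrt{a/(1-a)} .
\end{equation}
In a one-sided problem with $a>0$, the bias is never zero unless $\nu$ is the point mass at $b$. Indeed, for any other $\nu$, the ratio $f_b/f_\nu$ is increasing, so $\int gf_b/f_\nu\ge\int f_b^2/f_\nu>1$ and $f_\nu$ violates \eqref{eq:kkt} at $\theta=b$. The main result describes the direction of the bias.

\begin{theorem}\label{thm:main}
Under A3, there is $z\in[\inf\CI,\sup\CI]$ such that
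\[
q_0(x)\le f_*(x)\ \text{ for }x>z,\qquad
\bar Q(t)\le\tfrac54\,\bar F_*(t)\ \text{ for }t\le z .
\]
If $\Theta$ is finite, then $z<\sup\CI$. In particular, for every $t$,
\begin{equation}\label{eq:main}
\bar F_*(t)\ \ge\ \min\bigl\{\bar Q_0(t),\ \tfrac45\,\bar Q(t)\bigr\}.
\end{equation}
\end{theorem}

The constant depends on none of the family, $\Theta$, $a$, $\nu$ and $G$. The proof studies the intervals on which $q-f_*$ keeps its sign. Counting sign changes is a familiar tool for mixtures \cite{lr}, and our test functions are built by interpolation, as in the Markov--Stieltjes inequalities \cite{ks}. The new step is a version of the $\chi^2$ bound behind \eqref{eq:bias} that is localized to an upper tail. It bounds the overshoot of $q$ above $f_*$ by an integral of $q(f_*-q)/f_*$ further to the right. That integrand is at most $f_*/4$, which is the source of the constant.

\section{Testing based on the all-null MLE}\label{sec:test}
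Let $X_{(1)}\ge\dots\ge X_{(n)}$ be the ordered observations. For a prior $\pi$, denote by $\CR(\pi,\alpha)$ the set of nulls rejected by the BH procedure at level $\alpha$ with $p$-values $\bar F_\pi(X_i)$.

\begin{procedure}\label{proc}
Given $\alpha\in(0,1)$, compute $\hat\nu$ from all the data and reject $\CR(\hat\nu,\alpha)$. That is, reject the nulls of the $R$ largest observations, where
\[
R=\max\{i:\ \bar F_{\hat\nu}(X_{(i)})\le\alpha i/n\},\qquad\max\emptyset=0 .
\]
\end{procedure}

Since $\bar F_{\hat\nu}\le\bar F_b$, the procedure always makes every rejection that the BH procedure makes with maximum $p$-values.

\begin{theorem}\label{thm:fdr}
1) Suppose A3 holds and $a\in(0,1)$. Suppose either that $\Theta$ is finite, or that $f_\theta(x)/f_b(x)\to\infty$ as $x\to\sup\CI$ for each $\theta>b$. If $\alpha<4/5$, then Procedure \ref{proc} has $\limsup_n\fdr\le\alpha$.

2) For each $\alpha\in(4/5,1)$ there is a model satisfying A1--A3, with $|\Theta|=3$, in which Procedure \ref{proc} has $\liminf_n\fdr>\alpha$.
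\end{theorem}

The tail condition in 1) holds for exponential families whose support is unbounded above, so the normal null $\theta\le0$ is covered. Part 2) also shows that the constant in \eqref{eq:main} cannot be increased.

Theorem \ref{thm:fdr} concerns a fixed model. By the \emph{bounded normal case} we mean that $F_\theta=N(\theta,1)$, $\Omega=\mathbb R$, $\min\Theta=0$ and $\max\Theta=M>0$. In this case the control is uniform. The false nulls may become rare as $n$ grows, and their means may approach $M$ or diverge at any rate.

\begin{theorem}\label{thm:unif}
In the bounded normal case, for $\alpha<4/5$ and $a_0<1$, Procedure \ref{proc} satisfies
\[
\limsup_{n\to\infty}\ \sup\,\fdr\le\alpha,
\]
where the supremum is over all $a\le a_0$, all $\nu$, and all $G$ satisfying A3.
\end{theorem}

\begin{example}\label{ex}
Take normal distributions with $\Theta=\{-1,0\}$, $F_\nu=N(-1,1)$, $G=N(1,1)$ and $\alpha<1/2$. We compare limiting cut-offs, letting $n\to\infty$ and then $a\to0$. Put $x_0=\frac12\ln[(1-a)/a]$ and $c=2\sqrt{a(1-a)/e}$. Then $q(x)=cf_0(x)\cosh(x-x_0)$. At $t=x_0+s$, locally uniformly in $s$,
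\[
\bar Q_0(t)/\bar Q(t)\to1/(1+e^{2s}),\qquad c\bar F_0(t)/\bar Q(t)\to1/\cosh s .
\]
Both $q_0$ and $cf_0$ lie below $q$, so the limiting constrained $p$-value of \cite{chi} is at least $\max\{\bar Q_0,c\bar F_0\}$. As $\bar Q_0/\bar Q$ is decreasing, the resulting cut-off is at least $x_0+s_1-o(1)$, where $s_1=\operatorname{arccosh}(1/\alpha)$. The same bound applies to an FDR controlling procedure that rescales the maximum $p$-values by their average density over an interval, because that density is everywhere at least $c$.

Now let $w=\nu_*(\{0\})$. By \eqref{eq:bias}, $w\to0$. If $w>0$, the two equalities in \eqref{eq:kkt} give
\[
(1-a)w\int(f_0-f_{-1})^2/f_*=a\int(f_0-f_{-1})f_1/f_* .
\]
Hence $w=O(a)=o(c)$, and the cut-off of Procedure \ref{proc} is at most $x_0+s_0+o(1)$, where $s_0=\frac12\ln(1/\alpha-1)<s_1$. It therefore makes at least $a^{-(s_1-s_0)/2+o(1)}$ times as many rejections. For $\alpha=0.05$, $(s_1-s_0)/2\approx1.1$. The other procedures pay this price for validity under every $G$. \qed
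\end{example}

\section{Arbitrary distributions under false nulls}\label{sec:arb}
We stay in the bounded normal case and drop A3. Let $\CM(a_n)$ be the class of models with $a\le a_n$ and arbitrary $\nu$ and $G$. As in \cite{rv}, the benchmark is the oracle $\CR(\nu,\alpha)$. Besides $\hat\nu$ we consider the minimum distance estimate $\tilde\nu$ of \cite{dk}, which minimizes $\sup_t|\bar F_\pi(t)-\bQn(t)|$ over priors $\pi$ on $\Theta$. It too treats all nulls as true, and neither estimate uses $a_n$. Let
\[
\kappa_n=\frac M8\sqrt{2\ln n}\,\ln\ln n .
\]

\begin{theorem}\label{thm:arb}
Fix $\alpha\in(0,1)$.

1) Let $\hat\pi=\tilde\nu$ and $\liminf\ln(1/a_n)/\kappa_n>1$, or let $\hat\pi=\hat\nu$ and $\liminf\ln(1/a_n)/\kappa_n>2$. Then there is $c>0$ such that, with $\epsilon_n=e^{-c\sqrt{\ln n}}$ and with probability tending to 1 uniformly over $\CM(a_n)$,
\begin{equation}\label{eq:sandwich}
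\CR(\nu,\gamma e^{-\epsilon_n})\subset\CR(\hat\pi,\gamma)\subset\CR(\nu,\gamma e^{\epsilon_n})
\quad\text{for all }\gamma\in[\alpha/2,\alpha].
\end{equation}
If $U\sim\mathrm{Unif}(0,1)$ is independent of the data, then $\CR(\hat\pi,\alpha e^{-U/\ln n})$ has $\fdr\le\alpha+o(1)$ uniformly over $\CM(a_n)$.

2) Let $\Theta=[0,M]$ and $\limsup\ln(1/a_n)/\kappa_n<1$. There is a sequence of models in $\CM(a_n)$ along which the number of false nulls in $\CR(\nu,\alpha/2)$ tends to infinity in probability, while every procedure with $\sup_{\CM(a_n)}\fdr\le\alpha+o(1)$ has $P(R>0)\le\alpha+o(1)$.
\end{theorem}

Thus the boundary is $a_n=e^{-(1+o(1))\kappa_n}$, and the all-null MLE reaches it up to a factor of at most 2 in the exponent. The boundary is far below the value $1/\ln n$ for a single unknown normal null. It is also far above $n^{-\delta}$ for every $\delta>0$, so under polynomial sparsity the prior need not be known. The variable $U$ serves only to handle distributions $G$ that concentrate near the critical values.

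\section{Discussion}\label{sec:disc}
In one-sided problems the false nulls need not be removed before the null distribution is fitted. The bias they cause is harmless at the levels used in practice. Theorem \ref{thm:main} also shows that $f_*/q$ is an upper bound for the local FDR $q_0/q$ to the right of $z$.

Our FDR statements are asymptotic, and we do not know whether Procedure \ref{proc} controls the FDR for finite $n$. Theorem \ref{thm:fdr} leaves out the level $\alpha=4/5$ itself. The constant is sharp over totally positive families, but a particular family may allow a larger one. Uniformity is proved only in the bounded normal case, and we have not determined whether the factor 2 in Theorem \ref{thm:arb} is necessary for the MLE.

\appendix
\section*{Appendix}
By A1, $f_\theta/f_b$ is nonincreasing in $x$ for $\theta\le b$ and increasing for $\theta>b$. By dominated convergence, the mixtures used below are therefore finite and continuous. Let $D_n=\sup_t|\bQn(t)-\bar Q(t)|$. By the DKW inequality \cite{massart}, $D_n\le\sqrt{\ln n/n}$ with probability at least $1-2/n^2$, for every $Q$.

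\section{Proofs for Section \ref{sec:limit}}
\begin{proof}[Proof of Proposition \ref{prop:proj}]
\emph{Existence.} For finite $\Theta$, the function $\pi\mapsto\int\ln(f_\pi/\sum_\Theta f_\theta)\,dQ$ is upper semicontinuous, nonpositive, and finite at the uniform prior. So it has a maximizer. Taking the derivative toward the point mass at $\theta$, with Fatou's lemma, gives \eqref{eq:kkt}.

In general, take increasing finite sets $\Theta_k\ni b$ whose union is dense in $\Theta$, with solutions $\nu_{*k}$. Along a subsequence, $\nu_{*k}$ converges vaguely to a measure $\nu_*$ of mass at most 1. By A2 the mixture densities converge pointwise. Fatou's lemma gives \eqref{eq:kkt}, first on $\bigcup\Theta_k$ and then on $\Theta$. In particular $\nu_*\ne0$. Integrating \eqref{eq:kkt} against $\nu_*$ shows that $\nu_*$ has mass 1 and that equality holds $\nu_*$-a.e.

\emph{Uniqueness.} Two solutions $f_*,f_*'$ satisfy $\int(f_*/f_*'+f_*'/f_*)\,dQ\le2$, so they agree $Q$-a.e. For $Q=\Qn$, \eqref{eq:kkt} is the first order condition of a concave maximization, so it characterizes the MLEs.

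\emph{Convergence.} Let $w=(f_{\hat\nu}-f_*)/(f_{\hat\nu}+f_*)$. Then $f_{\hat\nu}/f_*\ge(1+w)^2$ and $f_*/f_{\hat\nu}\ge(1-w)^2$. By \eqref{eq:kkt} for $Q$ and for $\Qn$, we get $\int(2w+w^2)\,dQ\le0$ and $\int w\,d\Qn\ge0$. Hence
\[
\int w^2\,dQ\le2\int w\,d(\Qn-Q).
\]
Fix $x_-<x_+$ in $\CI$. Write $w=(u-v)/(u+v)$, where $u=f_{\hat\nu}/f_b$ and $v=f_*/f_b$ are nonincreasing. Then $|dw|\le-2\,d\ln(u+v)$. By \eqref{eq:kkt} at $\theta=b$, $v(x_+)\ge\bar Q(x_+)$. So the variation of $w$ on $[x_-,x_+]$ is at most $2K$, where
\[
K=\ln\frac{2\sup_\Theta f_\theta(x_-)}{f_b(x_-)\,\bar Q(x_+)} .
\]
Replace $w$ outside $[x_-,x_+]$ by its value at the nearer endpoint, which changes it by at most 2, and integrate by parts. This gives
\begin{equation}\label{eq:w}
\int w^2\,dQ\le8\,Q([x_-,x_+]^c)+(4K+8)D_n .
\end{equation}
Since $x_\pm$ are arbitrary, $\int w^2dQ\to0$ a.s. Finally,
\begin{equation}\label{eq:L1}
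\int|f_{\hat\nu}-f_*|=2\int(f_*-f_{\hat\nu})^+\le4\int|w|f_* ,
\end{equation}
which tends to 0 because $|w|\le1$ and $F_*\ll Q$.
\end{proof}

Call continuous functions $u_0,\dots,u_N$ an \emph{ordered system} on an interval if $\det[u_{i_j}(x_k)]>0$ whenever $i_1<\dots<i_r$ and $x_1>\dots>x_r$. In particular, $u_i>0$, and $u_i/u_j$ is increasing for $i<j$. By A1 and multilinearity, nonzero mixtures over parameter sets $S_0>S_1>\dots>S_N$ form an ordered system on $\CI$. The following facts are classical \cite{karlin,ks}.

\begin{lemma}\label{lem:signs}
Let $u_0,\dots,u_N$ be an ordered system.

1) A nonzero linear combination whose coefficients have $S$ sign changes has at most $S$ zeros. If it has $S$ zeros, it changes sign at each, and to their right it has the sign of its first nonzero coefficient. In particular, a nonzero combination with $N$ zeros has strictly alternating coefficients.

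2) Fix $y$ and let $\tilde u_i=u_i-u_i(y)u_N/u_N(y)$ for $i<N$. To the right of $y$, these functions form an ordered system, $\tilde u_i\le u_i$, and $\tilde u_i/u_i$ is increasing. If $N\ge2$, then also $\tilde u_0/\tilde u_1\ge u_0/u_1$ there.
\end{lemma}
\begin{proof}
1) Merging neighboring terms of the same sign gives an ordered system of $S+1$ functions. Its determinants are nonzero, so there cannot be $S+1$ zeros. If there are $S$ zeros $y_1>\dots>y_S$, the combination is a multiple of the determinant of this system at $(x,y_1,\dots,y_S)$, which has the stated signs.

2) A minor of the $\tilde u_i$, multiplied by $u_N(y)$, equals the corresponding minor of the $u_i$ bordered by the function $u_N$ and the point $y$. The other claims follow from
$\tilde u_i(x)/u_i(x)=1-[u_i(y)/u_i(x)]\,[u_N(x)/u_N(y)]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $a=0$, then $f_*=f_\nu$ and we take $z=\inf\CI$. Let $a>0$. In Steps 1--5, $\Theta$ is finite. Put
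\[
d=q-f_*,\qquad\Lambda(h)=\int hd/f_* .
\]
The signed measure $(1-a)\nu-\nu_*$ is nonzero. Group its nonzero atoms, from right to left, into maximal runs of equal sign. Then
\[
d=v_0+\sum_{i=1}^J\epsilon_iv_i,\qquad v_0=ag,
\]
where the signs $\epsilon_1,\dots,\epsilon_J$ alternate and $v_0,\dots,v_J$ is an ordered system. The $v_i$ with $i\ge1$ and $\epsilon_i=1$ sum to at most $q_0$.

By Proposition \ref{prop:proj}, $\Lambda(f_\theta)\le0$ on $\Theta$, with equality at the atoms of $\nu_*$. These include all atoms of the negative runs. Call a function \emph{admissible} if it is a nonnegative combination of $\epsilon_1v_1,\dots,\epsilon_Jv_J$ and $f_b$. Then $\Lambda(h)\le0$ for every admissible $h$.

\medskip\noindent\emph{Step 1: the sign pattern.}
The function $d$ has at most $J$ zeros and $\int d=0$. Let $z_1>\dots>z_m$ be the points where it changes sign, so $1\le m\le J$. Let $\sigma$ be its sign near $\sup\CI$.

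Suppose $s\ge1$, $s+m\le J$ and $\epsilon_s=\sigma$. Take a nonzero combination $h$ of $v_s,\dots,v_{s+m}$ that vanishes at $z_1,\dots,z_m$. By Lemma \ref{lem:signs} it can be scaled so that its coefficients have the signs $\epsilon_i$. Then $h$ is admissible and $hd>0$ a.e., a contradiction. Using $s=1,2$, we conclude that either $m=J$, or $m=J-1$ and $\sigma=-\epsilon_1$.

If $\epsilon_1=1$, the coefficients of $d$ have only $J-1$ sign changes. Then $m=J-1$ and Lemma \ref{lem:signs} gives $\sigma=1$, which has just been excluded. So $\epsilon_i=(-1)^i$. Moreover $\sigma=1$, by the above if $m=J-1$ and by Lemma \ref{lem:signs} if $m=J$. Put $z_0=\sup\CI$, $z_{m+1}=\inf\CI$ and $B_i=(z_{i+1},z_i)$. Then
\[
(-1)^id\ge0\ \text{ on }B_i,\qquad i=0,\dots,m .
\]
We prove the theorem with $z=z_2$.

\medskip\noindent\emph{Step 2: interpolation.}
For $0\le l\le m$, let $u^{[l]}$ denote $u$ minus the unique combination of $v_{l+1},\dots,v_m$ that agrees with $u$ at $z_{l+1},\dots,z_m$. Thus $u^{[m]}=u$, and passing from $l$ to $l-1$ is the operation of Lemma \ref{lem:signs}(2) with $y=z_l$ and $u_N=v_l^{[l]}$. By induction, to the right of $z_{l+1}$, the functions $v_0^{[l]},\dots,v_l^{[l]}$ form an ordered system and $v_i^{[l]}\le v_i$ for $i\le l$. Since $d^{[l]}=d$,
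\begin{equation}\label{eq:expand}
d=\sum_{i=0}^l(-1)^iv_i^{[l]}+e_l,\qquad(-1)^{l+1}e_l\ge0\ \text{ to the right of }z_{l+1}.
\end{equation}
Indeed, $e_l=0$ if $m=J$. If $m=J-1$, then $e_l=(-1)^Jv_J^{[l]}$ is a combination of the $m-l+1$ functions $v_{l+1},\dots,v_J$ with $m-l$ zeros, so its sign is given by Lemma \ref{lem:signs}(1).

Let $l$ be even, $2\le l\le m$, and let $u$ be one of $f_b,v_2,v_4,\dots,v_l$. Applying Lemma \ref{lem:signs} to the ordered system $u,v_{l+1},\dots,v_m$, we obtain:
\begin{itemize}
\item[(a)] $u^{[l]}$ is admissible, and $u^{[l]}d\ge0$ to the left of $z_l$;
\item[(b)] to the right of $z_{l+1}$, $u^{[l]}/u$ is nondecreasing with values in $(0,1]$.
\end{itemize}

\medskip\noindent\emph{Step 3: to the right of $z_2$.}
On $(z_2,z_1]$ we have $q_0\le q\le f_*$. On $B_0$, \eqref{eq:expand} with $l=0$ gives $d\le v_0^{[0]}\le ag$, which is the same as $q_0\le f_*$. If $m=1$ the proof is complete, so let $m\ge2$.

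\medskip\noindent\emph{Step 4: the last two intervals.}
Let $\rho=f_b^{[2]}/f_*$. By (a), $\int_{z_2}^{z_0}\rho\,d\le\Lambda(f_b^{[2]})\le0$. By (b) and the monotonicity of $f_b/f_*$, $\rho$ is positive and nondecreasing to the right of $z_2$. So $[\rho-\rho(z_1)]\,d\ge0$ there, and
\begin{equation}\label{eq:last}
\int_{z_2}^{z_0}d\le0 .
\end{equation}

\medskip\noindent\emph{Step 5: the remaining intervals.}
Fix an even $l$ with $2\le l\le m$, and let
\begin{gather*}
h=v_2^{[l]}+v_4^{[l]}+\dots+v_l^{[l]},\\
A=B_2\cup B_4\cup\dots\cup B_l,\qquad N=B_1\cup B_3\cup\dots\cup B_{l-1}.
\end{gather*}
By (a) and (b), $h$ is admissible, $hd\ge0$ outside $N$, and $0<h\le q_0\le q$ on $N$.

We claim that $d\le h$ on $A$. Evaluating \eqref{eq:expand} with index 1 at $z_1$ gives $v_0^{[1]}(z_1)\le v_1^{[1]}(z_1)$. By Lemma \ref{lem:signs}(2), $v_0^{[l]}/v_1^{[l]}\le v_0^{[1]}/v_1^{[1]}\le1$ at $z_1$. The first ratio is increasing, so $v_0^{[l]}\le v_1^{[l]}$ on $(z_{l+1},z_1]$. The claim now follows from \eqref{eq:expand}.

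Since $\Lambda(h)\le0$, we get
\[
\int_A\frac{d^2}{f_*}\le\int_A\frac{hd}{f_*}\le\int_N\frac{h|d|}{f_*}
\le\int_N\frac{q(f_*-q)}{f_*}\le\frac{F_*(N)}4 .
\]
Let $t$ be in the closure of $B_l$ and let $A_t=A\cap[t,\infty)$. By \eqref{eq:last} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:refined}
\bar Q(t)-\bar F_*(t)\le\int_{A_t}d\le\tfrac12\sqrt{F_*(A_t)F_*(N)} .
\end{equation}
The sets $A_t$ and $N$ are disjoint subsets of $[t,\infty)$, so the right side is at most $\bar F_*(t)/4$. If $l<m$ and $t\in B_{l+1}$, then $\bar Q(t)-\bar F_*(t)\le\bar Q(z_{l+1})-\bar F_*(z_{l+1})\le\bar F_*(t)/4$. This covers all $t\le z_2$.

\medskip\noindent\emph{Step 6: general $\Theta$.}
Take $\Theta_k$ as in the proof of Proposition \ref{prop:proj}, and priors $\nu_k$ on $\Theta_k$ converging weakly to $\nu$. Then $(1-a)f_{\nu_k}+ag\to q$ pointwise. Let $f_{*k}$ be the projections for these finite models. The Fatou argument in that proof, with uniqueness, shows that $f_{*k}\to f_*$ pointwise along a subsequence. By Scheff\'e's lemma all the tails converge uniformly. Take $z$ to be a limit point of the corresponding points $z$ and pass to the limit.
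\end{proof}

\section{Proofs for Section \ref{sec:test}}
\begin{lemma}\label{lem:compare}
Assume A3. Suppose two procedures reject the nulls of the $R$ and the $R'$ largest observations, where $R$ and $R'$ are functions of the data. Then their FDRs satisfy $\fdr\le\fdr'+P(R>R')$.
\end{lemma}
\begin{proof}
Given the data, $H_i$ is true with probability $\ell(X_i)$, where $\ell=q_0/q$ is nonincreasing. So $\fdr=E[(R\vee1)^{-1}\sum_{i\le R}\ell(X_{(i)})]$. The average lies in $[0,1]$ and is nondecreasing in $R$.
\end{proof}

For $\alpha<4/5$, fix $\alpha'\in(\alpha,4/5)$ and $\epsilon>0$ with $(1+\epsilon)^2\alpha<\alpha'$. Let
$R'=\max\{i:\bar Q_0(X_{(i)})\le\alpha'i/n\}$. This is the BH procedure at level $\alpha'/(1-a)$ with the exact $p$-values, so $\fdr'\le\alpha'$ by \cite{bh}. By Lemma \ref{lem:compare}, it suffices for both upper bounds to show $P(R>R')\to0$.

Suppose $R>0$ and let $\tau=X_{(R)}$. Then $\bar F_{\hat\nu}(\tau)\le\alpha R/n=\alpha\bQn(\tau)$ a.s. Consider the conditions
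\begin{align}
\bar F_*(\tau)&\le(1+\epsilon)\bar F_{\hat\nu}(\tau),\label{c0}\\
\bQn(\tau)&\le(1+\epsilon)\bar Q(\tau),\label{c1}\\
\bar Q_0(\tau)&\le(1+\epsilon)\bar F_*(\tau).\label{c2}
\end{align}
Conditions \eqref{c0} and \eqref{c2} imply $R\le R'$. So do \eqref{c0} and \eqref{c1}, since they give $\bar F_*(\tau)<\frac45\bar Q(\tau)$, and then \eqref{eq:main} gives \eqref{c2}.

\begin{proof}[Proof of Theorem \ref{thm:fdr}]
1) Fix $t_1\in\CI$. By Proposition \ref{prop:proj}, with probability tending to 1, \eqref{c0} and \eqref{c1} hold whenever $\tau\le t_1$. It remains to choose $t_1$ and treat $\tau>t_1$.

If $\Theta$ is finite, take $t_1>z$, so that \eqref{c2} holds for $\tau>t_1$. The $f_\theta$ are linearly independent, so $\hat\nu\to\nu_*$. Eventually $\nu_*\le(1+\epsilon)\hat\nu$, which gives \eqref{c0} for every $\tau$.

In the other case $g/f_b\to\infty$, so we can take $t_1$ with $\bar Q_0(t_1)<\alpha\bar Q(t_1)$. With probability tending to 1, $R'\ge n\bQn(t_1)$, and then $\tau>t_1$ implies $R\le R'$.

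2) We first build a model on four points. For $s>1$ and small $\delta>0$, let
\begin{align*}
u_1&=(1/\delta,\,2s^2,\,0,\,0),&u_2&=(0,\,s,\,1,\,0),\\
u_3&=(0,\,0,\,2,\,\delta),&u_4&=(0,\,0,\,0,\,1+\delta).
\end{align*}
Write $|u|$ for the sum of the entries of $u$. The null distributions are $u_k/|u_k|$, $k\le3$, and $G=u_4/|u_4|$. With $\lambda=1-s/|u_1|$, put
\[
\mathbf q_0=\lambda u_1+u_2,\qquad\mathbf q=\mathbf q_0+u_4,\qquad\mathbf p=u_1+u_3 .
\]
Then $|\mathbf p|=|\mathbf q|$. Define $a$ and $\nu$ by $Q_0=\mathbf q_0/|\mathbf q|$ and $Q=\mathbf q/|\mathbf q|$. The sum $\sum_ju_{kj}\mathbf q_j/\mathbf p_j$ equals $|u_k|$ for $k=1,3$, and equals $\lambda s+1\le|u_2|$ for $k=2$. So $\mathbf p/|\mathbf p|$ solves \eqref{eq:kkt}. As $\delta\to0$, the masses of $\mathbf p$ and $\mathbf q_0$ on $\{2,3,4\}$, divided by that of $\mathbf q$, tend to
\[
r(s)=\frac{2s^2+2}{2s^2+s+2}\quad\text{and}\quad r_0(s)=\frac{2s^2+s+1}{2s^2+s+2}.
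\]
On $(1,\infty)$, $r$ increases from $4/5$ to 1 and $r<r_0$. So there is $s$ with $r(s)<\alpha<r_0(s)$. Fix $\delta$ small enough that the two mass ratios satisfy the same inequalities.

Now let $\Omega=\{1,2,3,4\}$, $\Theta=\{1,2,3\}$ and
$f_k(x)=|u_k|^{-1}\sum_ju_{kj}\varphi(x-jD)$, where $\varphi$ is the standard normal density. Keep $a$ and $\nu$, and let $G=F_4$. The bidiagonal matrix $(u_{kj})$ has nonnegative minors and positive principal minors, so A1 holds by the Cauchy--Binet formula. By Fatou's lemma near each point $jD$, every limit point of $\nu_*$ as $D\to\infty$ solves \eqref{eq:kkt} in the four-point model. By uniqueness, for large $D$ and $t=3D/2$,
\[
\bar F_*(t)<\alpha\bar Q(t)<\bar Q_0(t).
\]
Fix such a $D$. By the first inequality, Procedure \ref{proc} rejects all nulls with $X_i\ge t$ with probability tending to 1. Comparing with the fixed cut-off $t$ by Lemma \ref{lem:compare}, $\liminf\fdr\ge\bar Q_0(t)/\bar Q(t)>\alpha$.
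\end{proof}

From now on we are in the bounded normal case. The letters $c,C$ denote positive constants that do not depend on $n$ or on the model. For priors $\pi,\pi'$ on $[0,M]$, we have $x-M\le-(\ln f_\pi)'(x)\le x$. So $\ln(f_\pi/f_{\pi'})$ is $M$-Lipschitz, and
\begin{equation}\label{eq:hazard}
\bar F_\pi(t+s)\le e^{-s(t-M)}\bar F_\pi(t),\qquad s\ge0 .
\end{equation}
Also, $\int f_\pi^2/f_{\pi'}\le e^{M^2}$ by convexity. Put $t_n=\sqrt{2\ln n}+M+1$, so that $\bar F_\pi(t_n)=o(1/n)$ uniformly in $\pi$.

\begin{lemma}\label{lem:far}
There is $t_1$, depending only on $\epsilon$ and $M$, such that under A3, $\bar Q_0(t)\le(1+\epsilon)\bar F_*(t)$ for all $t\ge t_1$.
\end{lemma}
\begin{proof}
We may assume $a>0$ and, by the approximation in Step 6 above, that $\Theta$ is finite. Let $\delta>0$ and $t>2M$. If $q_0\le f_*$ at some point of $[t,t+\delta]$, then $q_0(y)\le e^{M(\delta+y-t)}f_*(y)$ for $y\ge t$. By \eqref{eq:hazard},
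\[
\bar Q_0(t)\le e^{M\delta}\,\frac{t-M}{t-2M}\,\bar F_*(t).
\]
Otherwise, by Step 3, $[t,t+\delta]$ lies in some $B_l$ with $l\ge2$ even. Then $N\subset[t+\delta,\infty)$, and \eqref{eq:refined} and \eqref{eq:hazard} give
\[
\bar Q_0(t)\le\bar Q(t)\le\bigl(1+\tfrac12e^{-\delta(t-M)/2}\bigr)\bar F_*(t).
\]
Choose $\delta$ small and then $t_1$ large.
\end{proof}

\begin{lemma}\label{lem:rate}
Let $a\le a_0<1$. For large $n$, with probability at least $1-2/n^2$, $\int|f_{\hat\nu}-f_*|\le Cn^{-1/6}$ under A3, and $\int|f_{\hat\nu}-f_*|\le C(\sqrt a+n^{-1/6})$ for arbitrary $G$.
\end{lemma}
\begin{proof}
By \eqref{eq:L1} and the Cauchy--Schwarz inequality,
\[
\Bigl(\int|f_{\hat\nu}-f_*|\Bigr)^2\le16\int\frac{f_*^2}{f_\nu}\int w^2f_\nu\le\frac{16e^{M^2}}{1-a_0}\int w^2\,dQ .
\]
Apply \eqref{eq:w} with $x_-=-\sqrt{2\ln n}$. Under A3, choose $x_+$ with $\bar Q(x_+)=1/n$, so that $Q([x_-,x_+]^c)\le2/n$. For arbitrary $G$, choose $x_+$ with $\bar F_\nu(x_+)=1/n$, so that $Q([x_-,x_+]^c)\le a+2/n$. In both cases $K\le C\ln n$, and the DKW inequality finishes the proof.
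\end{proof}

The next lemma turns a small absolute error into a small relative error far out in the tail. Comparing normal mixtures through their moments is standard; see, e.g., \cite{wy}.

\begin{lemma}\label{lem:extrap}
For each $\eta>0$ there is $c>0$ such that the following holds for large $n$. If $\pi,\pi'$ are priors on $[0,M]$ with $\sup_t|\bar F_\pi(t)-\bar F_{\pi'}(t)|\le e^{-(1+\eta)\kappa_n}$, then
\[
\bigl|\ln[\bar F_\pi(t)/\bar F_{\pi'}(t)]\bigr|\le e^{-c\sqrt{\ln n}}\quad\text{for all }t\le t_n .
\]
\end{lemma}
\begin{proof}
Let $\delta=e^{-(1+\eta)\kappa_n}$ and $\Delta=\bar F_\pi-\bar F_{\pi'}$. Fix $\beta>0$ with $(1-\beta)(1+\eta)>1+2\beta$. Since $|\Delta(x)|\le Ce^{-x^2/4}$, we have $|\Delta(x)|\le C\delta^{1-\beta}e^{-\beta x^2/4}$. The Hermite polynomials $\mathrm{He}_j(x)=E(x+\mathrm iZ)^j$, $Z\sim N(0,1)$, satisfy $\int\mathrm{He}_jf_\theta=\theta^j$ and $|\mathrm{He}_j(x)|\le(|x|+\sqrt j)^j$. So for $1\le j\le k$,
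\begin{equation}\label{eq:mom}
\Bigl|\int\theta^j\,d(\pi-\pi')\Bigr|=j\,\Bigl|\int\mathrm{He}_{j-1}\,\Delta\Bigr|\le C^kk^{k/2}\delta^{1-\beta}.
\end{equation}

Let $T=M(t_n+1)$ and $r=\lceil(1+\beta)T/2\rceil$. The Laguerre polynomial $L_r$ satisfies $|L_r(u)|\le e^{u/2}$ for $u\ge0$, and $\int_0^\infty e^{-u}L_r(su)\,du=(1-s)^r$ \cite{szego}. Therefore
\[
W(y)=(-1-\beta)^{-r}e^y\int_y^\infty e^{-u}L_r((2+\beta)u)\,du
\]
is a polynomial of degree $r$ with
\[
|e^{-y}W(y)-1|\le Te^{\beta T/2}(1+\beta)^{-r}\le e^{-cT},\qquad0\le y\le T .
\]
The last step uses $(1+\beta)\ln(1+\beta)>\beta$. The Taylor polynomial $S(\theta)$ of $e^{-\theta^2/2}$ of order $\lfloor\beta T/2\rfloor$ has relative error at most $e^{-T}$ on $[0,M]$ for large $n$.

Let $0\le x\le t_n+1$. As a polynomial in $\theta$, $W(\theta x)S(\theta)$ has degree at most $k=r+\lfloor\beta T/2\rfloor$. It approximates $f_\theta(x)/\varphi(x)=e^{\theta x-\theta^2/2}$ on $[0,M]$ with relative error $O(e^{-cT})$. It is bounded there by $2e^T$, so the absolute values of its coefficients sum to at most $C^T$. Now $T=o(\kappa_n)$ and $k^{k/2}=e^{(1+2\beta+o(1))\kappa_n}$. By \eqref{eq:mom} and the choice of $\beta$, the integrals of the polynomial against $\pi$ and $\pi'$ differ by at most $e^{-c\kappa_n}$. Since $f_\pi(x)/\varphi(x)\ge e^{-M^2/2}$, it follows that $f_\pi/f_{\pi'}=1+O(e^{-cT})$ on $[0,t_n+1]$.

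For $0\le t\le t_n$, by \eqref{eq:hazard}, the mass beyond $t_n+1$ is a fraction at most $e^{-(t_n-M)}$ of either tail, and the claim follows. For $t<0$ both tails exceed $1/2$ and differ by at most $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unif}]
The following statements hold with probability tending to 1, uniformly over the models. By Lemmas \ref{lem:rate} and \ref{lem:extrap}, and $\kappa_n=o(\ln n)$, \eqref{c0} holds if $\tau\le t_n$. Take $t_1$ from Lemma \ref{lem:far}. If $\tau\ge t_1$, then \eqref{c2} holds. If $\tau<t_1$, then \eqref{c1} holds, because $\bar Q(t_1)\ge\bar F_0(t_1)$. Finally, if $\tau>t_n$, then $\bar Q_0(\tau)\le\alpha'/n$. In every case $R\le R'$.
\end{proof}

\section{Proofs for Section \ref{sec:arb}}
\begin{proof}[Proof of Theorem \ref{thm:arb}]
1) By the definition of $\tilde\nu$, $\sup_t|\bar F_{\tilde\nu}-\bar F_\nu|\le2(a_n+D_n)$. By Lemma \ref{lem:rate} and \eqref{eq:bias}, $\sup_t|\bar F_{\hat\nu}-\bar F_\nu|\le C(\sqrt{a_n}+n^{-1/6})$ with probability at least $1-2/n^2$. So in either case Lemma \ref{lem:extrap} applies to $\hat\pi$ and $\nu$ with that probability. For $X_i\le t_n$, the two $p$-values are then within a factor $e^{\epsilon_n}$ of each other. For $X_i>t_n$, both are below all the critical values. This proves \eqref{eq:sandwich}.

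Let $R_\pm$ and $V_\pm$ be the counts of the oracle at levels $\alpha e^{-U/\ln n\pm\epsilon_n}$. When \eqref{eq:sandwich} holds,
\[
\frac V{R\vee1}\le\frac{V_+}{R_+\vee1}+\frac{R_+-R_-}{R_+\vee1}
\le\frac{V_+}{R_+\vee1}+2\ln\frac{1+R_+}{1+R_-}.
\]
The first term on the right has mean at most $\alpha e^{\epsilon_n}$. The function $s\mapsto\ln(1+|\CR(\nu,e^s)|)$ is nondecreasing with total increase at most $\ln(1+n)$. Averaging over $U$, the second term has mean at most $4\epsilon_n\ln n\,\ln(1+n)\to0$.

2) Fix $\beta\in(0,1)$ with $\limsup\ln(1/a_n)/\kappa_n<1-\beta$. Let $x_n=\sqrt{2\ln n}$, $T=Mx_n$, $k=\lfloor(1-\beta)T/2\rfloor$, and
\[
E_k=\min_{\deg W\le k}\ \max_{0\le y\le T}|1-e^{-y}W(y)|\le1 .
\]
By a theorem of Mhaskar and Saff \cite{ms}, if $P$ is a polynomial of degree at most $N$, the supremum of $e^{-x^2}|P(x)|$ over $\mathbb R$ is attained in $[-\sqrt N,\sqrt N]$. So for $\lambda>0$, the supremum of $e^{-\lambda y}|W(y)|$ over $y\ge0$ is attained in $[0,2k/\lambda]$. Take $\lambda=1-\beta/2$ and the minimizing $W$, which satisfies $|W(y)|\le2e^y$ on $[0,T]$. Then
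\[
e^{-T}|W(T)|\le2e^{-(1-\lambda)(T-2k/\lambda)}\le2e^{-cT},
\]
and hence $E_k\ge1-2e^{-cT}$.

By the Hahn--Banach theorem there is a signed measure $\xi=\xi^+-\xi^-$ on $[0,T]$, of total variation 1 and total mass $E_k$, with $\int y^je^{-y}\,d\xi=0$ for $0\le j\le k$. The measures $e^{-y}\xi^-$ and $e^{-y}\xi^+$ have the same mass. Normalize them and substitute $y=\theta x_n$ to get priors $\pi$ and $\pi'$ on $[0,M]$. Their first $k$ moments agree, and
\[
\int e^{\theta x_n}d\pi'\Big/\int e^{\theta x_n}d\pi=\frac{1+E_k}{1-E_k}\ge\frac{e^{cT}}2 .
\]
So $f_{\pi'}(x_n)/f_\pi(x_n)\ge e^{cT}/C$. From $f_\theta=\varphi\sum_j\theta^j\mathrm{He}_j/j!$ and $\int|\mathrm{He}_j|\varphi\le\sqrt{j!}$, for large $n$,
\[
\int|f_\pi-f_{\pi'}|\le\sum_{j>k}\frac{M^j}{\sqrt{j!}}=e^{-(1-\beta+o(1))\kappa_n}\le a_n .
\]

Let $\pi''=(1-1/\ln n)\pi+\pi'/\ln n$. As in \cite{rv}, let $q=\max(f_\pi,f_{\pi''})/Z$, where $Z$ is the normalizing constant. With $a=1-1/Z\le a_n$, this density arises from two models in $\CM(a_n)$, one with $\nu=\pi$ and one with $\nu=\pi''$.

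In the second model, each null is true with conditional probability at least $1-1/\ln n$ given the data. So any procedure has $\fdr\ge(1-1/\ln n)P(R>0)$ there. The data have the same law in both models, which gives $P(R>0)\le\alpha+o(1)$ in the first.

In the first model, define $s_n$ by $\bar F_\pi(s_n)=\alpha/(2n)$. Then $s_n=x_n+O(1)$, and by \eqref{eq:hazard} the interval $[s_n,s_n+1]$ has $F_\pi$-probability $(1-o(1))\alpha/(2n)$. By the Lipschitz property, $f_{\pi''}/f_\pi\ge e^{cT}/(C\ln n)\to\infty$ on this interval. The number of false nulls with $X_i$ in it is binomial with mean
\[
\frac nZ\int_{s_n}^{s_n+1}(f_{\pi''}-f_\pi)\to\infty ,
\]
and all of them belong to $\CR(\pi,\alpha/2)$.
\end{proof}

\end{document}
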